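# Integrality Gaps of Almost Quasi-Polynomial Size for MAX 2SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matuura and Matsui round an SDP relaxation of MAX 2SAT with a distribution that changes with the number $n$ of variables. We bound what any dependence on $n$ can gain. Let $\beta=0.94016\ldots$ be the Lewin–Livnat–Zwick constant. For all large $n$, we construct a weighted instance on $n$ variables whose optimal value is at most $\beta+\exp(-(\log n)^{c/\alpha(n)})$ times its SDP value. Here $c>0$ is a constant and $\alpha$ is the inverse Ackermann function. The relaxation includes the triangle inequalities through $v_0$ for all pairs of literals. Thus no rounding procedure can guarantee $\beta+1/\mathrm{polylog}(n)$ times the SDP value. The proof shows that a graph built from Reed–Muller codes satisfies a form of Borell's inequality with exponentially small error.

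## 1 Introduction

An instance of MAX 2SAT consists of $n$ boolean variables and a set of clauses with two literals each. The clauses have non-negative weights, and we look for an assignment satisfying the largest possible weight.

Goemans and Williamson [13] obtained the ratio 0.878 by Semi-Definite Programming (SDP). Feige and Goemans [9] added triangle inequalities and rotations, and reached 0.931. Matuura and Matsui [20] reached 0.935 with a skewed distribution of hyperplanes, designed separately for each $n$. Lewin, Livnat and Zwick [17] combined the two techniques. Brakensiek, Huang and Zwick [5] proved that the optimally tuned combination achieves exactly $\beta=0.94016\ldots$, which matches the Unique Games hardness result of Austrin [1].

These results leave room for a gain that depends on the instance. When each variable occurs in at most $d$ clauses, one can gain an inverse polynomial in $d$ over $\beta$ [11, 12]. For MAX CUT, one can gain when the SDP solution has small dimension [6]. We consider the parameter $n$, on which the algorithm of [20] depends.

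Instances whose integrality ratio is within $\varepsilon$ of the limit are usually obtained by discretizing a sphere [10] or by composing with long codes [16, 23]. Their size is at least exponential in a power of $1/\varepsilon$. The short code [2, 15] gives much smaller instances in other parameters. To our knowledge, however, none of these constructions excludes a gain of $1/\mathrm{polylog}(n)$.

In this paper, we construct instances with integrality ratio at most $\beta+\varepsilon$ and only
$$\exp\big((\log(1/\varepsilon))^{O(\alpha(1/\varepsilon))}\big)$$
variables. So the gain over $\beta$, measured against the SDP value, tends to zero faster than every power of $1/\log n$.

We use Austrin's two clause types [1], the spectral use of Reed–Muller testing from [2], and folding by a group as in [16]. Subsampling at every scale to control a characteristic function appears in [14]. The main difference from earlier analyses is that the error of the invariance principle [22] does not enter our bound. We use invariance only to show that an optimal assignment is near a half-space, and to estimate the second variation there. The final error comes from a central limit theorem for linear functions, which we make exponentially accurate.

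Section 2 fixes the relaxation and some constants. Section 3 proves Borell's inequality for symmetric functions under three conditions on a Markov chain. Section 4 constructs a small chain satisfying them. Section 5 constructs the vectors, and Section 6 proves the main theorem.

## 2 Semi-Definite Programming Relaxation

Number the literals $1,\dots,2n$, so that $i+n$ is the negation of $i$. The relaxation used in [20] is
$$\begin{aligned}\text{maximize}\quad&\tfrac14\textstyle\sum_{(i,j)} w_{ij}(3+v_0\cdot v_i+v_0\cdot v_j-v_i\cdot v_j),\\ \text{subject to}\quad&\|v_i\|=1\ \ (0\le i\le 2n),\qquad v_{i+n}=-v_i\ \ (1\le i\le n),\\ &v_0\cdot v_i+v_0\cdot v_j+v_i\cdot v_j\ge-1\quad(1\le i,j\le 2n).\end{aligned}$$
Let $\beta_n$ be the infimum, over instances with at most $n$ variables, of the optimal value divided by the SDP value. By [5], $\beta_n\ge\beta$.

Let $b=0.16247\ldots$ be the bias of the worst configuration in [1, 5]. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put
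$$\sigma=\frac{1-b}{1+b}=0.7204\ldots,\quad s=\sqrt{1-\sigma^2},\quad q^*=\frac{1-\beta b}{2},\quad t=\Phi^{-1}(q^*).$$
Let $\Gamma(q)$ be the probability that two standard normal variables with correlation $-\sigma$ are both at most $\Phi^{-1}(q)$. The tightness of the worst configuration means that $\Gamma(q^*)=1-\beta$ [5, Section 3].

Put $p(x)=\Phi((t+\sigma x)/s)$ and $\lambda=p(t)$. Since $\Gamma'(\Phi(x))=2\Phi((1+\sigma)x/s)$, the function $\Gamma(q)-2\lambda q$ is strictly convex and is minimized at $q^*$. Its minimum $Q^*$ satisfies
$$1-\lambda-Q^*=\beta(1-\lambda b).\tag{1}$$

From now on, $K$ is an integer tending to infinity, and $N=K^4$.

## 3 Borell's Inequality for Symmetric Functions

For each $K$, let $T$ be a self-adjoint Markov operator on a finite probability space $\Omega$. We consider the following conditions.

**(A)** On functions of mean zero, every eigenvalue of $T$ equals $-\sigma$ or lies in $[-2/3,\sigma]$. Let $\mathcal E$ be the eigenspace of $-\sigma$.

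**(B)** For each fixed $\tau>0$ and all large $K$, every combination $g$ of eigenfunctions with eigenvalues of modulus at least $\tau$ satisfies $\|g\|_4\le C_\tau\|g\|_2$.

**(C)** Uniformly over unit vectors $\ell\in\mathcal E$, and for a constant $c_1>0$,
$$\begin{aligned}|\mathrm E\,e^{i\xi\ell}-e^{-\xi^2/2}|+\|Te^{i\xi\ell}-e^{-i\sigma\xi\ell-s^2\xi^2/2}\|_1&=O(2^{-K/2})&&(|\xi|\le1),\\ \|Te^{i\xi\ell}\|_1&\le1-c_1/K&&(1\le|\xi|\le2^K).\end{aligned}$$

We also write $T$ for its tensor powers. A function on $\Omega^N$ is *symmetric* if it is invariant under permutations of the coordinates.

**Theorem 1** *Assume (A), (B) and (C). For large $K$, every symmetric $f:\Omega^N\to[0,1]$ satisfies*
$$Q(f):=\langle f,Tf\rangle-2\lambda\,\mathrm Ef\ \ge\ Q^*-3\cdot2^{-K/8}.$$

We need two lemmas under the same assumptions. For a unit $\ell\in\mathcal E$, let $L_M$ be the sum of $\ell$ over the first $M$ coordinates, divided by $\sqrt M$. We call $L=L_N$ a *linear statistic*. Put $\delta=2^{-K/3}$.

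**Lemma 1** *For large $K$ and $K^3/3\le M\le N$,*
$$\sup_x|\Pr[L_M\le x]-\Phi(x)|\le\delta,\qquad \|T1_{L\le t}-p(L)\|_1\le\delta.$$

*Proof.* Both $Te^{i\xi L_M}$ and $e^{-i\sigma\xi L_M-s^2\xi^2/2}$ are products over the coordinates. For $|\xi|\le\sqrt M$, their $L^1$ distance is $O(N2^{-K/2})$ by (C). For $\sqrt M\le|\xi|\le2^K$, both have $L^1$ norm $O(2^{-K})$. The distance is also $O(|\xi|)$. Apply Esseen's smoothing inequality with cutoff $2^K$ to the law of $L_M$ after one step, conditioned on the starting point. Averaging over that point gives error $O(KN2^{-K/2})\le\delta$. The unconditional law is treated in the same way, using $|\mathrm Ee^{i\xi L_M}|\le\|Te^{i\xi L_M}\|_1$. □

Choose an orthonormal eigenbasis of the mean-zero functions on $\Omega$, with eigenvalues $\mu_1,\dots,\mu_D$. For a multi-index $\nu$ with $|\nu|\le N$, let $F_\nu$ be the normalized sum of all products that use the $r$-th basis function $\nu_r$ times, on distinct coordinates. The $F_\nu$ form an orthonormal basis of the symmetric functions. The eigenvalue of $F_\nu$ is $\mu^\nu$, and we call $|\nu|$ its *level*.

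For fixed $\tau\in(0,\sigma)$, let $\mathcal P$ be the span of the $F_\nu$ with $|\mu^\nu|\ge\tau$, and let $\Pi$ be the projection onto $\mathcal P$. Only boundedly many levels occur in $\mathcal P$. Following the idea of [7], let $J$ be the isometry sending $F_\nu$ to the normalized Hermite polynomial $H_\nu(\gamma)$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^D$.

**Lemma 2** *Fix $\tau$. Then $\|q\|_4=O(\|q\|_2)$ on $\mathcal P$. If $\Psi$ is continuous and has at most quadratic growth, then*
$$\mathrm E\Psi(q_1,q_2)=\mathrm E\Psi(Jq_1,Jq_2)+o(1)$$
*uniformly over $q_1,q_2\in\mathcal P$ of bounded norm. The same holds with any number of coordinates between $N/2$ and $N$.*

*Proof.* We use the following facts from [22, Section 3]. Consider independent orthonormal ensembles whose linear combinations have bounded ratio of 4-norm to 2-norm. Multilinear polynomials of bounded degree in them also have a bounded ratio. If such a polynomial has bounded norm, replacing the ensembles by Gaussians changes its characteristic function at each point by an amount tending to zero with its largest influence.

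These facts apply by (B). By symmetry, all influences are $O(1/N)$. Let $\gamma$ be the normalized sum of the $N$ Gaussian ensembles. The Gaussian version of $F_\nu$ has inner product $\prod_{i<|\nu|}(1-i/N)^{1/2}$ with $H_\nu(\gamma)$, and is orthogonal to the other $H_{\nu'}(\gamma)$. So the Gaussian version of $q$ is within $o(1)$ of $Jq$ in $L^2$.

Applying this to linear combinations shows that $(q_1,q_2)$ and $(Jq_1,Jq_2)$ have the same subsequential limit laws. The fourth moments give uniform integrability. □

We also use Borell's theorem [4] and its robust form [21, Theorem 1.4]. Let $U$ be the Gaussian noise operator with correlation $-\sigma$, and let $f,g:\mathbb R^D\to[0,1]$ have the same mean $q$. Then $\langle f,Ug\rangle\ge\Gamma(q)$. Suppose that $q=q^*+o(1)$ and that equality holds up to $o(1)$. Then the vectors of linear Hermite coefficients of $f$ and $g$ are within $o(1)$ of a common vector of length $\varphi(t)$, uniformly in $D$. For sets, this holds because [21] places them close to parallel half-spaces. It extends to functions because these are weak limits of indicators and $U$ is compact.

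*Proof of Theorem 1.* We may restrict attention to a sequence of $K$ and $f$ with $Q(f)\le Q^*$.

*Step 1: $f$ is close to a half-space.* For unit $q\in\mathcal P$, Lemma 2 gives
$$\langle f,q\rangle\le\mathrm Eq_+=\max_{\tilde f:\mathbb R^D\to[0,1]}\langle\tilde f,Jq\rangle+o(1).$$
By convex separation, $J\Pi f$ is within $o(1)$ of the projection of some $\tilde f:\mathbb R^D\to[0,1]$ onto $J\mathcal P$. Let $S$ be the Gaussian noise operator with correlation $-\mu_r/\sigma$ in coordinate $r$. Letting $\tau$ tend to zero slowly, we obtain $\mathrm E\tilde f=\mathrm Ef+o(1)$ and
$$\langle\tilde f,US\tilde f\rangle-2\lambda\,\mathrm E\tilde f\le Q^*+o(1).$$
Borell's theorem now gives $\mathrm Ef=q^*+o(1)$. Its robust form shows that the linear part of $\tilde f$ has length $\varphi(t)+o(1)$ and is fixed by $S$ up to $o(1)$. Outside $\mathcal E$, the correlations of $S$ are at most $0.93$. Hence the projection of $f$ onto the span of the linear statistics is $-(\varphi(t)+o(1))L$ for some linear statistic $L$.

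Put $f_0=1_{L\le t}$ and $\Delta=f-f_0$. Then $\Delta\ge0$ where $L>t$, and $\Delta\le0$ elsewhere. Consequently,
$$\mathrm E|\Delta||L-t|=\mathrm E\Delta(L-t)=o(1).$$

Let $L'$ be a linear statistic orthogonal to $L$, and put $L''=\sqrt{1-\epsilon^2}L\pm\epsilon L'$. Lemma 1 and Chebyshev's inequality give
$$\mathrm Ef_0(t-L'')\le\mathrm E(t-L'')_+=\mathrm Ef_0(t-L)+O(\sqrt\delta).$$
Taking $\epsilon=\delta^{1/4}$ and using $\langle f,L'\rangle=0$, we get
$$\langle\Delta,L'\rangle=O(\delta^{1/4}).\tag{2}$$

*Step 2: expansion around the half-space.* Let $P=\mathrm E|\Delta||p(L)-\lambda|$, so that $P=o(1)$. By Lemma 1,
$$Q(f)=Q^*+2P+\langle\Delta,T\Delta\rangle+O(\delta).$$
Put $a=(P+2^{-K/8})^{1/2}$. It suffices to prove that $\langle\Delta,T\Delta\rangle\ge-2a^2$ for large $K$.

Let $\kappa_0=\varphi((1+\sigma)t/s)/s$ and $\kappa=0.7\kappa_0$. Since $p'(t)=\sigma\kappa_0$, there is a constant $w>0$ with $p'\ge\kappa$ on $[t-w,t+w]$. Write $\Delta/a=\Delta_1+\Delta_2$, where $\Delta_1$ is the part on $|L-t|\le w$. Then
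$$|\Delta_1|,|\Delta_2|\le1/a,\qquad\mathrm E|\Delta_1||L-t|\le a/\kappa,\qquad\|\Delta_2\|_1=O(a).$$
Thus $\|\Delta_2\|_2=O(1)$ and $\|\Delta_2\|_{4/3}=o(1)$. Lemma 2 and Hölder's inequality give $\|\Pi\Delta_2\|_2=o(1)$ for every fixed $\tau$. Therefore
$$\langle\Delta_2,|T|\Delta_2\rangle=o(1).\tag{3}$$

Let $M=\theta N$ be an integer in $[K^3/3,N/2]$. Put $Y=L-\sqrt\theta L_M$, and let $u$ be any function of the last $N-M$ coordinates. With $\operatorname{sign}(0)=-1$, we have pointwise
$$\Delta_1u\le|\Delta_1||L-t|/a+a^{-1}\big(u\operatorname{sign}(L-t)-|L-t|/a\big)_+.$$
For fixed $u$, the positive part is a function of $L$ with integral $au^2/2$ and total variation $2|u|$. Let $\varphi_\theta$ be the centered normal density of variance $\theta$. Applying Lemma 1 to $L_M$, we obtain
$$\langle\Delta_1,u\rangle\le\frac1\kappa+\frac12\mathrm E\Big[u^2\sup_{|y|\le a|u|}\varphi_\theta(t+y-Y)\Big]+\frac{2\delta}{a}\mathrm E|u|.\tag{4}$$

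Let $\bar\Delta_1$ be the conditional expectation of $\Delta_1$ given the last $N-M$ coordinates. Taking $u=\sqrt\theta\,\bar\Delta_1$ and using $\varphi_\theta\le\theta^{-1/2}$, we get $\|\bar\Delta_1\|_2^2=O(\theta^{-1/2})$. This conditional expectation retains a fraction $r_j\ge1-j\theta$ of the squared norm at level $j$.

Choose $M=\lfloor N/(2j)\rfloor$. It follows that the levels up to $j$ of $\Delta_1$ have squared norm $O(\sqrt j)$, uniformly for $1\le j\le K$. The levels above $K$ contribute at most $\sigma^K/a^2=o(1)$ to $\langle\Delta_1,|T|\Delta_1\rangle$. So this quantity is bounded, and (3) gives
$$a^{-2}\langle\Delta,T\Delta\rangle=\langle\Pi\Delta_1,T\Pi\Delta_1\rangle+O\Big(\sum_{j\ge1}\sqrt j\min(\tau,\sigma^j)\Big)+o(1).\tag{5}$$
The implied constant is independent of $\tau$, and the sum tends to zero with $\tau$.

*Step 3: the second variation.* Fix $\tau$, and choose the eigenbasis so that $JL=\gamma_1$. For $q\in\mathcal P$, let $\mathcal Rq$ be the restriction of $Jq$ to $\gamma_1=t$. The operator $\mathcal R$ has bounded norm, since the degree is bounded.

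Let $q$ have bounded norm, and let $u$ be its conditional expectation given the last $N-M$ coordinates. Here $\theta$ is a small constant, up to rounding. By symmetry,
$$\langle\Delta_1,u\rangle=\langle\Delta_1,q\rangle+O_\tau(\theta).$$
Since $a\to0$ and $\|u\|_4$ is bounded, Lemma 2 shows that the first expectation on the right of (4) is
$$\mathrm E\big[(Ju)^2\varphi_\theta(t-\sqrt{1-\theta}\,\gamma_1)\big]+o(1).$$
Here $Ju$ is $Jq$ with level $j$ multiplied by $\sqrt{r_j}$. The function $\mathrm E[(Ju)^2\mid\gamma_1]$ is a polynomial with bounded degree and coefficients. So the displayed expectation approaches $\varphi(t)\|\mathcal Rq\|_2^2$ as $\theta\to0$, uniformly in $K$ and $q$. Letting first $K\to\infty$ and then $\theta\to0$, we obtain
$$\langle\Delta_1,q\rangle\le1/\kappa+\tfrac12\varphi(t)\|\mathcal Rq\|_2^2+o(1).$$

For unit $q$, apply this to $xq$ with $x=\sqrt{2/(\kappa\varphi(t))}/(\|\mathcal Rq\|_2+\epsilon)$, where $\epsilon>0$ is an arbitrary constant. This gives
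$$\langle\Delta_1,q\rangle\le\sqrt{2\varphi(t)/\kappa}\,\|\mathcal Rq\|_2+o(1).$$
By convex separation, there is a function $h$ of $\gamma_2,\dots,\gamma_D$ with
$$\|h\|_2^2\le2\varphi(t)/\kappa,\qquad\|\Pi\Delta_1-\mathcal R^*h\|_2=o(1).$$

Let $h_\nu$ be the Hermite coefficients of $h$. The coefficient of $\mathcal R^*h$ at $(j,\nu)$ is $H_j(t)h_\nu$ if $\sigma^j|\mu^\nu|\ge\tau$, and is zero otherwise. Mehler's formula gives $\sum_j(-\sigma)^jH_j(t)^2=\kappa_0/\varphi(t)$, with absolute convergence. Hence
$$\langle\Pi\Delta_1,T\Pi\Delta_1\rangle=\frac{\kappa_0}{\varphi(t)}\sum_\nu\mu^\nu h_\nu^2+O\Big(\sum_{j\ge0}\min(\tau,\sigma^j)H_j(t)^2\Big)+o(1).\tag{6}$$
Again the error sum tends to zero with $\tau$.

By (A), $\mu^\nu\ge-2/3$ unless $\nu$ corresponds to a linear statistic orthogonal to $L$. These exceptional $h_\nu$ are also the coefficients of $\mathcal R^*h$ at $(0,\nu)$. Their squares sum to $o(1)$ by (2), because $\delta^{1/4}=o(a)$ and $\|\Pi\Delta_2\|_2=o(1)$. The main term of (6) is therefore at least
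$$-\frac23\cdot\frac{2\kappa_0}{\kappa}-o(1)=-\frac{40}{21}-o(1).$$
For a sufficiently small fixed $\tau$, (5) and (6) give $\langle\Delta,T\Delta\rangle\ge-2a^2$. □

## 4 Erasure Chain on a Reed–Muller Code

Our chain will keep a fraction $\sigma$ of a codeword and erase the rest. So we first approximate $\sigma$ by densities of algebraic sets. Bounded degree does not suffice for non-dyadic numbers [18], but very slow growth does.

Let $A_1(j)=2j$, and let $A_{k+1}(j)$ be the result of applying $A_k$ to $1$ a total of $j$ times. The inverse Ackermann function is $\alpha(K)=\min\{k:A_k(3)\ge K\}$. Let $\mathcal D_k$ be the set of densities of solution sets of systems of equations of degree at most $k$ over $\mathbb F_2$, in any number of variables.

**Lemma 3** *For $k,j\ge1$ and $0\le x\le2^{-j-3}$, there is $d\in\mathcal D_{k+1}$ with $0\le x-d\le2^{-A_k(j)-3}$.*

*Proof.* If $d_1,\dots,d_r\in\mathcal D_k$, then $2^{-r}\sum d_i\in\mathcal D_{k+1}$. Indeed, introduce variables with $\sum z_i=1$ and $z_iz_{i'}=0$ for $i\ne i'$, and multiply the $i$-th system by $z_i$. So it suffices to approximate $2^{j+3}x$ from below by a sum of $j+3$ terms.

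The set $\mathcal D_1$ contains $0$ and all powers of $1/2$, so one term can always halve the remainder. This proves the case $k=1$. For the step from $k$ to $k+1$, two such terms and one of $0,\frac1{16},\frac2{16},\frac3{16}\in\mathcal D_2$ leave a remainder at most $2^{-4}$. Then $j$ applications of the induction hypothesis leave at most $2^{-A_{k+1}(j)-3}$. □

Put $R=\alpha(K)+10$. For $j\in\{0,\dots,2K\}$ and $d\in\{\sigma,\sigma+2^{-K}\}$, we form a system of degree at most $R-3$ in two parts.

The first part consists of $2^{R-6}$ equations $z_1\cdots z_{R-3}=0$ on disjoint blocks of variables. Its solution density $d_0$ is at least $7/8$.

In the second part, six new variables select one of 64 systems of degree at most $\alpha(K)+1$ on further variables. The first of these has density $2^{-j}$. We choose the others so that the 64 densities sum to a number in $[64d/d_0-2^{-K},64d/d_0]$. This takes at most 53 terms equal to $1$, six halving terms, and one application of Lemma 3 to a remainder at most $2^{-6}$. The remaining terms are $0$.

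The whole solution set $W$ has density in $[d-2^{-K},d]$. Let $B$ be the flat of codimension six that selects the first system. Then $W\cap B$ has density in $[2^{-j-7},2^{-j-6}]$.

Let $F$ be the field with $2^{K^4}$ elements. Regard $X=F^3$ as an $\mathbb F_2$-space of dimension $m=3K^4$. Let $\mathcal C$ be the space of polynomials $X\to\mathbb F_2$ of degree at most $R$. Its dual code is the Reed–Muller code of degree $m-R-1$, which has minimum weight $2^{R+1}$.

A random *pattern* is generated as follows. Choose $j$ uniformly. Choose one of the two systems for $j$, with probabilities that make the mean density exactly $\sigma$. Substitute independent uniformly random affine functions on $X$ for its variables. Let $I\subseteq\mathcal C$ be the span of the products of the resulting polynomials with polynomials of degree at most three. Let $Z\subseteq X$ be the common zero set of $I$. Given the system, the events $x\in Z$ are pairwise independent. Unconditionally, each has probability $\sigma$.

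A *state* is a pair $(I,c)$, where $c:X\times X\to\mathbb F_4$ is an independent uniform element of $\mathbb F_4\otimes\mathcal C\otimes\mathcal C$. Let $\Omega_0$ be the space of states. Put $\mathcal N_I=\mathbb F_4\otimes I\otimes\mathcal C$. A uniform element of $\mathcal N_I$ vanishes on $Z\times X$. Its other values are uniform and 4-wise independent, since a cubic can separate one point from three others.

One step of the chain is
$$(I,c)\longrightarrow\big(I',(c+z)^\top+z'\big).$$
Here $I'$ is an independent pattern, $z\in\mathcal N_I$ and $z'\in\mathcal N_{I'}$ are uniform, and $\top$ exchanges the two arguments. This chain is reversible.

Finally, let $G\subset F$ be an additive subgroup of size $2^{K^3}$. It acts freely on $X$ by the affine maps
$$g(x^{(1)},x^{(2)},x^{(3)})=(x^{(1)},x^{(2)}+gx^{(1)},x^{(3)}+g).$$
It acts diagonally on $X\times X$, and hence on states. The chain commutes with this action. Let $T$ be the induced operator on $\Omega=\Omega_0/G$.

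**Theorem 2** *The operator $T$ satisfies (A), (B) and (C) for large $K$, and $\log|\Omega|\le K^{O(\alpha(K))}$.*

Define the *weight* of a functional $u\in\mathcal C^*$ as the least number of point evaluations whose sum is $u$.

**Lemma 4** *Let $u$ have weight $w$. The probability that $u$ vanishes on $I$ is $\sigma$ if $w=1$, and at most $\sigma^2+o(1)$ if $w\ge2$. It is always at most $\max(e^{-w/16},o(1))$. These estimates are uniform in $u$.*

*Proof.* Let $u$ be the sum of evaluations over a set $S$ of size $w$. The case $w=1$ is clear. Each equation in the first part of the system puts the indicator of a random flat into $I$, and these flats are independent.

If $w\le2^{R-4}$, pairwise independence shows that each flat meets $S$ in exactly one point with probability at least $w2^{2-R}$. This gives the bound $e^{-w/16}$.

Suppose $w>2^{R-4}$. Multiply each indicator by three more random affine functions. With probability at least $1/2$, the result is the indicator of a uniformly random flat of codimension $R$. By [3, Theorem 1], a function at Hamming distance $w$ from degree $m-R-1$ has odd sum over such a flat with probability at least $\min(w2^{-R-1},\epsilon_1)$. Here $\epsilon_1>0$ is absolute. Apply this to $1_S$. Each of the $2^{R-6}$ trials succeeds with constant probability, and $R\to\infty$, so the bound is $o(1)$.

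Since $e^{-1}<\sigma^2$, only $2\le w\le15$ remains. The dual of the cubic code has minimum weight 16. So $u$ vanishes on $I$ only if $S\subseteq Z$, which has probability at most $\sigma^2+o(1)$. □

**Lemma 5** *For $r\in X\times X$, let $h_r:\mathbb F_4\to\mathbb R$ have mean zero. Suppose that $V=\sum_r\|h_r\|_2^2=O(1)$ and $\max_r\|h_r\|_2^2=O(2^{-K^3})$. Then*
$$\mathrm E_c\exp\Big(i\sum_rh_r(c(r))\Big)=e^{-V/2}+O(2^{-K}).$$

*Proof.* We compare the moments of order at most $2K$ with those for independent symbols. Put $a_r=\|h_r\|_2$, and expand each $h_r$ in the characters $(-1)^{\mathrm{Tr}(\omega\,\cdot)}$, $\omega\in\mathbb F_4^*$. A term of a moment determines a word $y:X\times X\to\mathbb F_4$, obtained by adding the $\omega$'s at each point. The two expectations differ only if $y$ is a nonzero word of the dual code. Let $S$ be the support of such a word.

The word $y$ is orthogonal to all cubics on $X\times X$. So the $\mathbb F_4$-valued affine functions on $S$ are totally isotropic for the nondegenerate form $\sum_{r\in S}y(r)u(r)u'(r)$. Consider those vanishing on a subset $S_0$. They form a totally isotropic subspace of $\mathbb F_4^{S\setminus S_0}$, and so
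$$|S\setminus S_0|\ge2(\operatorname{rank}S-\operatorname{rank}S_0),$$
where rank means affine rank over $\mathbb F_2$. By Edmonds' base packing theorem [8], these inequalities imply that $S$ contains two disjoint affine bases.

The set $S$ also contains a point outside these bases. Otherwise the space of affine functions would equal its orthogonal complement. It would then contain all quadratics, and so be an algebra. An algebra that contains the constants and separates points is all of $\mathbb F_4^S$, a contradiction.

Now fix the characters, the pattern of equalities among the points, and the affine dependencies in $S$. There are $2^{O(K^2)}$ choices. Each point outside $S$ occurs at least twice, so summing over it costs $O(1)$. Either basis determines all of $S$. By Cauchy–Schwarz, the sum of $\prod_{r\in S}a_r$ is therefore at most $O(1)^K\max_ra_r$. Thus the moments differ by at most $2^{O(K^2)-K^3/2}$.

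For independent symbols, the moment of order $2K$ is $O(K)^K$, and the required expectation is $e^{-V/2}+O(\max_r a_r)$. Taylor's formula with remainder $O(K)^K/(2K)!$ completes the proof. □

*Proof of Theorem 2.* We have $\log_2|\Omega_0|\le3(\dim\mathcal C)^2\le3(m+1)^{2R}$, which gives the size bound. We compute on $\Omega_0$, and then restrict to $G$-invariant functions.

*Condition (A).* For an $\mathbb F_4$-linear functional $\Lambda$ on the codewords, put $\chi_\Lambda(c)=(-1)^{\mathrm{Tr}\Lambda(c)}$ and $\Lambda^\top(c)=\Lambda(c^\top)$. Let $\pi(\Lambda)$ be the probability that $\Lambda$ vanishes on $\mathcal N_I$. When $\pi(\Lambda)>0$, put
$$\psi_\Lambda(I,c)=\pi(\Lambda)^{-1/2}\,1[\Lambda\perp\mathcal N_I]\,\chi_\Lambda(c).$$
These functions are orthonormal. Averaging over $z$ and $z'$ shows that $T$ vanishes on their orthogonal complement, and that
$$T\psi_\Lambda=\sqrt{\pi(\Lambda)\pi(\Lambda^\top)}\,\psi_{\Lambda^\top}.$$
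The right side is read as zero if $\pi(\Lambda^\top)=0$.

Let $U_\Lambda\subseteq\mathcal C^*$ be the smallest subspace with $\Lambda\in\mathbb F_4\otimes U_\Lambda\otimes\mathcal C^*$. Then $\pi(\Lambda)=\Pr[U_\Lambda\perp I]$. For $\Lambda\ne0$, Lemma 4 gives $\pi(\Lambda)\le\sigma$. It gives $\pi(\Lambda)\le\sigma^2+o(1)$ unless $U_\Lambda$ is spanned by one evaluation.

Thus the functionals $\omega c(x,y)$ give the eigenvalues $\pm\sigma$. Every other nonzero functional gives modulus at most $\sigma^{3/2}+o(1)<2/3$. This proves (A). It also shows that every unit $\ell\in\mathcal E$ has the form
$$\ell(I,c)=\sigma^{-1/2}\sum_{x\in Z,\ y\in X}g_{xy}(c(x,y)),\qquad g_{yx}=-g_{xy},$$
where the $g_{xy}$ have mean zero. The masses $w_{xy}=\|g_{xy}\|_2^2$ sum to $1$. By $G$-invariance, each row and each column has mass at most $1/|G|$.

*Condition (B).* Let $g=\sum \hat g_\Lambda\psi_\Lambda$ involve only eigenvalues of modulus at least $\tau$. Each $\Lambda$ in the sum has $\pi(\Lambda),\pi(\Lambda^\top)\ge\tau^2$. For large $K$, all elements of $U_\Lambda$ and $U_{\Lambda^\top}$ then have weight at most $k=32\ln(1/\tau)$.

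Since $3k<2^{R+1}$, the shortest representatives of the elements of $U_\Lambda$ are unique and form a linear space. Each point in the union of their supports lies in half of them, so the union has at most $2k$ points. The same holds for $U_{\Lambda^\top}$. Hence $\chi_\Lambda$ is a monomial in at most $8k^2$ bits of $c$.

Put $h=\sum\hat g_\Lambda\pi(\Lambda)^{-1/2}\chi_\Lambda$. Then $g(I,c)=\mathrm E_zh(c+z)$ and $\|h\|_2\le\|g\|_2/\tau$. The bits of $c$ are $(2^{R+1}-1)$-wise independent. So Bonami's inequality gives $\|g\|_4\le\|h\|_4\le3^{4k^2}\|h\|_2$ for large $K$.

*Condition (C), small $\xi$.* Let $\ell_0,\ell_1,\ell_2$ be the values of $\ell$ along a stationary walk, and let $|\xi_0|,|\xi_1|,|\xi_2|\le1$. Condition on all patterns and all noise words. Then $\sum\xi_j\ell_j=\sum_rh_r(c(r))$, where $c$ is the initial codeword, and $\|h_r\|_2^2=O(w_r)$. So Lemma 5 applies.

For $r=(x,y)$, the function $h_r$ is determined by the events $x\in Z_0$, $y\in Z_1$, $x\in Z_2$ and the corresponding noise values. Given the three systems, these data are independent for two points in different rows and different columns. The choice of systems changes their distribution by $O(2^{-K})$. Hence
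$$\operatorname{Var}V=O(2^{-K}+1/|G|)=O(2^{-K}).$$
Also, $\mathrm EV=\mathrm E(\sum\xi_j\ell_j)^2=\sum_{j,k}\xi_j\xi_k(-\sigma)^{|j-k|}$. It follows that
$$\mathrm Ee^{i\sum\xi_j\ell_j}=e^{-\mathrm EV/2}+O(2^{-K}).$$
This gives the estimate for $\mathrm Ee^{i\xi\ell}$. It also gives
$$\begin{aligned}\|Te^{i\xi\ell}-e^{-i\sigma\xi\ell-s^2\xi^2/2}\|_2^2&=\mathrm Ee^{i\xi(\ell_0-\ell_2)}-2e^{-s^2\xi^2/2}\operatorname{Re}\mathrm Ee^{i\xi(\ell_1+\sigma\ell_0)}+e^{-s^2\xi^2}\\&=O(2^{-K}).\end{aligned}$$

*Condition (C), large $\xi$.* Choose $j$ with $2^j\le\xi^2<2^{j+1}$. With probability $1/(2K+1)$, the next pattern $Z'$ has index $j$. In that case let $B'\subseteq X$ be the preimage of its flat $B$. The next value of $\ell$ is
$$-\sigma^{-1/2}\sum_{x\in X,\ y\in Z'}g_{xy}((c+z)(x,y)).$$

Add to $z$ an independent uniform element of $\mathbb F_4\otimes I\otimes\{1_{B'}q:\deg q\le3\}$. This is a subspace of $\mathcal N_I$, so the law of $z$ is unchanged. Condition on everything else. The terms with $x\notin Z$ and $y\in Z'\cap B'$ are centered and 4-wise independent, and all other terms are fixed. The sum $\Sigma$ of the former has variance
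$$V'=\sigma^{-1}\sum_{x\notin Z,\ y\in Z'\cap B'}w_{xy}.$$
Given the two systems, $\xi^2V'$ has mean in $[0.002,0.02]$ and variance $O(\xi^4/|G|)=o(1)$. So it lies in $[0.001,1]$ with probability $1-o(1)$.

A centered function on $\mathbb F_4$ is bounded by $\sqrt3$ times its 2-norm. Hence $\mathrm E\Sigma^4\le3V'^2$. On the event above,
$$|\mathrm Ee^{i\xi\Sigma}|\le1-\xi^2V'/2+\sqrt3(\xi^2V')^{3/2}/6\le1-\xi^2V'/5.$$
Averaging gives $\|Te^{i\xi\ell}\|_1\le1-c_1/K$. □

## 5 Vectors Satisfying the Triangle Inequalities

Call two points of $\Omega^N$ *adjacent* if their transition probability is positive. The triangle inequalities require a lower bound on the inner product of every pair of vectors, whether or not the points are adjacent.

**Theorem 3** *For large $K$, there are a permutation-invariant set $\mathcal V\subseteq\Omega^N$ of measure $1-O(2^{-K})$ and unit vectors $u(\mathbf a)$, $\mathbf a\in\mathcal V$, with the following properties. The map $u$ is symmetric, all pairs satisfy $u(\mathbf a)\cdot u(\mathbf a')\ge-\sigma$, and adjacent pairs satisfy $u(\mathbf a)\cdot u(\mathbf a')=-\sigma+O(2^{-K})$.*

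*Proof.* For a polynomial $P:X\times X\to\mathbb F_2$ of degree at most $2R$, let $[P]$ be the Gowers $U^{2R}$ norm of $(-1)^P$. Thus $[P]^{4^R}$ is the bias of the multilinear form $D_{w_1}\cdots D_{w_{2R}}P$. The number $[P]$ bounds $|\mathrm E(-1)^P|$ and is unchanged by adding terms of degree below $2R$. By [19, Theorem 1.5], the bias of a sum of multilinear forms is at least the product of their biases. Hence
$$[P+P']\ge[P][P'].\tag{7}$$

Let $H$ be the group of order $2|G|$ generated by $G$ and transposition, acting on $X\times X$. Put $\operatorname{sgn}h=1$ on $G$ and $\operatorname{sgn}h=-1$ elsewhere. Let $\eta=2^{-2K^3}$. Call $\mathbf a=((I_i,c_i))_{i\le N}$ *typical* if the following two conditions hold.

1. Each $Z_i$ has density within $2^{1-K}$ of $\sigma$.
2. Whenever three pairs $(i_\omega,h_\omega)\in\{1,\dots,N\}\times H$, indexed by $\omega\in\mathbb F_4^*$, are not all equal,
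$$\Big[\sum_\omega\mathrm{Tr}(\omega\,c_{i_\omega}\circ h_\omega)\Big]<\eta^3.\tag{8}$$

Typicality is invariant under permutations and under $G$ in each coordinate. Let $\mathcal V$ be the set of typical points.

We first estimate its measure. The first condition fails with probability $O(2^{-K})$ by Chebyshev's inequality. For the second, name the elements of $\mathbb F_4^*$ as $\omega_1,\omega_2,\omega_3$, so that the first and third pairs differ. The polynomials $P_i=\mathrm{Tr}(\omega_1c_i)$ and $\mathrm{Tr}(\omega_2c_i)$ are independent and uniform in $\mathcal C\otimes\mathcal C$, and $\omega_3=\omega_1+\omega_2$. After a change of variables, the polynomial in (8) is $P_i+P_{i'}\circ h$ plus an independent polynomial, where $i\ne i'$ or $h\ne\mathrm{id}$.

The expected bias is thus at most the probability, over the directions $w_r=(x_r,y_r)$, that
$$D_{w_1}\cdots D_{w_{2R}}(P_i+P_{i'}\circ h)=0\tag{9}$$
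for every choice of the polynomials. Let $x'_r$ be the first component of the image of $w_r$ under the linear part of $h$. Except with probability $O(2^{4R}/|F|)$, the $x_r$ are linearly independent, so are the $y_r$, and, if $h\ne\mathrm{id}$,
$$x_1\notin\operatorname{span}(x_2,\dots,x_{2R},x'_1,\dots,x'_{2R}).$$
For the last assertion, note that neither $x_1$ nor $x_1+x'_1$ takes any value with probability above $1/|F|$.

For such directions, let $P_i$ be a product of $R$ linear forms in $x$ and $R$ linear forms in $y$, dual to $w_1,\dots,w_{2R}$. Its derivative is $1$. If $i\ne i'$, take $P_{i'}=0$. Otherwise choose the first form to vanish on all $x'_r$, so that the derivative of $P_i\circ h$ is $0$. In both cases (9) fails.

By Markov's inequality, some instance of (8) fails with probability at most
$$(N|H|)^3\,\eta^{-3\cdot4^R}\,O(2^{4R-K^4}).$$
This is $O(2^{-K})$, since $4^R=o(K)$.

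We now define the vectors. For a state $a=(I,c)$, put
$$u^a_\omega(x,y)=\sigma^{-1/2}1_Z(x)(-1)^{\mathrm{Tr}(\omega c(x,y))}\in L^2(X\times X),$$
where $X\times X$ has the uniform probability measure. Let
$$\tilde u(\mathbf a)=(3N|H|)^{-1/2}\Big(\sum_{i,h}\operatorname{sgn}(h)\,u^{a_i}_\omega\circ h\Big)_{\omega\in\mathbb F_4^*}.$$
This is a well-defined symmetric function on $\Omega^N$. The inner product $\tilde u(\mathbf a)\cdot\tilde u(\mathbf a')$ is the average over $j$ of
$$\frac13\sum_\omega\sum_{i,h}\operatorname{sgn}(h)\,\big\langle u^{a_i}_\omega\circ h,\ u^{a'_j}_\omega\big\rangle.\tag{10}$$

Let both points be typical, and fix $j$. We have $1_Z=\mathrm E_{P\in I}(-1)^P$, and these polynomials have degree below $2R$. So each inner product in (10) has modulus at most
$$\sigma^{-1}\big[\mathrm{Tr}(\omega(c_i\circ h+c'_j))\big].$$
Say that $(i,h)$ *matches at* $\omega$ if this Gowers norm is at least $\eta$. The unmatched terms contribute $O(N|H|\eta)=O(2^{-K})$.

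At most one pair matches at each $\omega$. Indeed, two matches and (7) would give $[\mathrm{Tr}(\omega(c_i\circ h+c_{i'}\circ h'))]\ge\eta^2$. This contradicts (8), with $(i',h')$ assigned to the other two elements of $\mathbb F_4^*$. Similarly, if there are matches at all three elements, we add the three polynomials. Then $c'_j$ cancels, and (7) and (8) show that the three pairs coincide.

Up to $O(2^{-K})$, there are therefore three cases.

- With at most two matches, (10) is at least $-2/3$.
- With three matches and $\operatorname{sgn}h=1$, it is at least $-1/3$, since $\sum_\omega(-1)^{\mathrm{Tr}(\omega z)}\ge-1$ for every $z\in\mathbb F_4$.
- With three matches and $\operatorname{sgn}h=-1$, it is at least $-\sigma$, since the two supports meet in a rectangle of density $\sigma^2+O(2^{-K})$.

Thus $\tilde u(\mathbf a)\cdot\tilde u(\mathbf a')\ge-\sigma-O(2^{-K})$.

If $\mathbf a'=\mathbf a$, then $(j,\mathrm{id})$ matches three times, and (10) is $1+O(2^{-K})$. If the points are adjacent, choose adjacent representatives in $\Omega_0^N$. Then $c'_j=c_j^\top$ on $Z'_j\times Z_j$. So $(j,\top)$ matches three times, and (10) is $-\sigma+O(2^{-K})$.

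Finally, multiply all vectors by a suitable common factor $1-O(2^{-K})$. Then add one new orthogonal coordinate for each permutation class to make their lengths equal to $1$. □

## 6 Main Theorem

**Theorem 4** *For every large $K$, there is a weighted MAX 2SAT instance with at most $\exp(K^{O(\alpha(K))})$ variables whose optimal value is at most $\beta+4\cdot2^{-K/8}$ times the value of the relaxation in Section 2.*

*Proof.* Take one variable $x_{\mathbf a}$ for each permutation class in $\mathcal V$. There are at most $|\Omega|^N$ variables, so Theorem 2 gives the size bound.

For each adjacent pair in $\mathcal V$, include the clauses $x_{\mathbf a}\vee x_{\mathbf a'}$ and $\neg x_{\mathbf a}\vee\neg x_{\mathbf a'}$. Their weights are $1-\lambda$ and $\lambda$, respectively, times the stationary probability of that pair. The two variables are distinct by Theorem 3.

Given an assignment, let $f$ be the indicator of the false variables, extended by zero to $\Omega^N$. Even if we included the clauses for pairs outside $\mathcal V$, the satisfied weight would be only
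$$1-(1-\lambda)\langle f,Tf\rangle-\lambda\langle1-f,T(1-f)\rangle=1-\lambda-Q(f).$$
By Theorems 1 and 2 and (1), this is at most $\beta(1-\lambda b)+3\cdot2^{-K/8}$.

For the relaxation, take a unit vector $v_0$ orthogonal to all $u(\mathbf a)$, and put
$$v_{\mathbf a}=bv_0+\sqrt{1-b^2}\,u(\mathbf a).$$
Every pair satisfies
$$1\ge v_{\mathbf a}\cdot v_{\mathbf a'}\ge b^2-(1-b^2)\sigma=2b-1.$$
These bounds give the triangle inequalities for all four choices of signs.

For adjacent pairs, the inner product is $2b-1+O(2^{-K})$. The two clauses then have SDP values $1$ and $1-b$, up to $O(2^{-K})$. So the SDP value is at least $1-\lambda b-O(2^{-K})$. Since $1-\lambda b>0.83$, the claim follows. □

**Corollary 1** *There is a constant $c>0$ such that, for all large $n$,*
$$\beta\le\beta_n\le\beta+\exp\big(-(\log n)^{c/\alpha(n)}\big).$$

*Proof.* The lower bound is from [5]. For the upper bound, let $C\ge1$ be the constant in the size bound of Theorem 4, and take $K=\lfloor(\log n)^{1/(C\alpha(n))}\rfloor$. Then $K\to\infty$ and $\alpha(K)\le\alpha(n)$, so the instance has at most $n$ variables. The bound holds with $c=1/(2C)$. □

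## 7 Conclusion

We showed that the integrality ratio of the relaxation used in [20] approaches $\beta$ faster than every power of $1/\log n$. The bound applies to every assignment. It therefore limits the guarantee, relative to the SDP value, of skewed hyperplanes, rotations and their derandomizations, even when they are chosen with full knowledge of the instance.

We have not determined the exact order of $\beta_n-\beta$. The Ackermann function enters because the degree $R$ must grow, and it would be interesting to remove it. It also remains open whether the same size bound holds when triangle inequalities are imposed on all triples of literals.

## References

1. P. Austrin, "Balanced Max 2-Sat might not be the hardest", *Proc. of STOC*, 2007.
2. B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer, "Making the long code shorter, with applications to the Unique Games Conjecture", arXiv:1111.0405.
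3. A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman, "Optimal testing of Reed-Muller codes", *Proc. of FOCS*, 2010; arXiv:0910.0641.
4. C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process", *Z. Wahrsch. Verw. Gebiete*, 70(1985).
5. J. Brakensiek, N. Huang and U. Zwick, "Tight approximability of MAX 2-SAT and relatives, under UGC", *Proc. of SODA*, 2024; arXiv:2310.12911.
6. H.-C. Chang, S. Ghoshal and E. Lee, "Max Cut with small-dimensional SDP solutions", arXiv:2604.13971.
7. E. B. Dynkin and A. Mandelbaum, "Symmetric statistics, Poisson point processes, and multiple Wiener integrals", *Annals of Statistics*, 11(1983).
8. J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams", *J. Res. Nat. Bur. Standards*, 69B(1965).
9. U. Feige and M. X. Goemans, "Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT", *Proc. of ISTCS*, 1995.
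10. U. Feige and G. Schechtman, "On the optimality of the random hyperplane rounding technique for MAX CUT", *Random Structures and Algorithms*, 20(2002).
11. M. Ghosh, "Inverse-linear and inverse-square gains over threshold rounding at bounded degree: reasonable Boolean 2-CSPs and beyond", arXiv:2611.32030.
12. S. Ghoshal, N. Huang, E. Lee, K. Makarychev and Y. Makarychev, "Threshold rounding and bounded-degree Boolean MAX 2-CSP", arXiv:2607.11050.
13. M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *Journal of the ACM*, 42(1995).
14. P. Gopalan, D. Kane and R. Meka, "Pseudorandomness via the discrete Fourier transform", *Proc. of FOCS*, 2015.
15. D. Kane and R. Meka, "A PRG for Lipschitz functions of polynomials with applications to sparsest cut", *Proc. of STOC*, 2013; arXiv:1211.1109.
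16. S. Khot and N. Vishnoi, "The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$", *Proc. of FOCS*, 2005.
17. M. Lewin, D. Livnat and U. Zwick, "Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems", *Proc. of IPCO*, 2002.
18. S. Lovett, "The density of weights of Generalized Reed–Muller codes", arXiv:0904.0811.
19. S. Lovett, "The analytic rank of tensors and its applications", *Discrete Analysis*, 2019; arXiv:1806.09179.
20. S. Matuura and T. Matsui, "0.935-approximation randomized algorithm for MAX 2SAT and its derandomization", Technical Report METR 01-03, University of Tokyo, 2001.
21. E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability", *J. Eur. Math. Soc.*, 17(2015); arXiv:1210.4126.
22. E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality", *Annals of Mathematics*, 171(2010).
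23. P. Raghavendra and D. Steurer, "Integrality gaps for strong SDP relaxations of Unique Games", *Proc. of FOCS*, 2009.
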